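\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Providing Differential Privacy for Arbitrary Local Training Over Wireless: Sharp Laws Under the Moments Accountant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated learning (OTA-FL), a cooperative jammer can supply the noise for differential privacy (DP), so that clients need no randomization. It has been proposed that this protects individual records under any FL framework, at the noise level of a single gradient step. That level presumes that each of a client's $n$ records has a $1/n$ influence on its update. Non-convex training can have this stability on some datasets and lose it on others. We determine the extra noise needed to make an arbitrary $d$-dimensional update private on all datasets, in the sense of the moments accountant, while preserving it on the stable ones. With deterministic clients, the noise amplitude must grow by the factor $\Theta(\min\{\sqrt d,n^{1/3}\})$, which an explicit filter attains. Among all mechanisms with privacy parameter $\rho$, including those of a trusted curator, the optimal factor is $\Theta(\min\{(d/\rho)^{1/6},(\log n/\rho)^{1/4}\})$, under polynomial conditions on the parameters. Clients with private coins attain $O(\sqrt{\log n/\rho})$ over the air. Hence no design achieves the nominal noise level in general, and in high dimension the exclusion of client randomness is exponentially costly. Both converses follow from an embedding of arbitrary graphs into datasets that are stable under any number of deletions.
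\end{abstract}

\section{Introduction}
In federated learning (FL), clients train on their own data and a parameter server (PS) averages their updates. Over a wireless medium, superposition computes the average and the receiver noise helps to conceal it. Mao, Yin, Yener and Liu~\cite{mao} add a cooperative jammer (CJ)~\cite{tekin} that transmits whatever noise is still missing. Their design has three attractive aims. Clients inject no noise. Any local training algorithm may be used. The moments accountant~\cite{abadi} certifies record-level DP with noise inversely proportional to the total number of records.

The privacy proof in~\cite[Appendix A]{mao} writes a client's update as an average of $n$ per-record terms of norm at most $\tau$. This is right for one gradient step, but clipping the final update does not imply it. For example, take records $x=\pm1$ and the sample loss $-w^2/2-xw$. Gradient descent from $0$ with step $\eta$ gives $w_t=((1+\eta)^t-1)\bar x$. After logarithmically many steps, neighboring datasets with means $\bar x=\pm1/n$ have clipped updates $\pm\tau$. The sensitivity is then $2\tau$ instead of $O(\tau/n)$.

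Training may well be stable on the data that clients actually hold, but DP constrains every dataset. We ask what it costs to enforce privacy everywhere while retaining the update wherever it is stable.

\subsection{Related Work}
Private OTA-FL has been studied with client noise~\cite{seif} and with channel noise~\cite{liu}. These analyses start from a sensitivity bound that holds on all datasets.

Enforcing a claimed sensitivity bound for a black box goes back to Jha and Raskhodnikova~\cite{jha}. For scalar outputs there is no loss~\cite{cummings}, and Linder et al.~\cite{linder} optimize the number of deletions used. For vectors, the coordinatewise method loses a factor $\sqrt d$. Raskhodnikova and Smith~\cite{rs} show that some loss, a constant greater than one, is unavoidable on bounded-degree graphs. Constant loss is attainable for particular functions~\cite{rs,adenali}. Ghazi et al.~\cite{ghazi}, following Kohli and Laskowski~\cite{kohli}, release a vector of deletion sensitivity $\gamma$ with Gaussian noise of scale $O(\gamma\log^{3/2}(1/\delta)/\varepsilon^2)$. Like other propose-test-release methods~\cite{dworklei}, this guarantee concerns one fixed $\delta$, whereas the moments accountant controls all $\delta$ at once. Afzali, Ashtiani and Smith~\cite{afzali} study vector-valued black boxes through their down sensitivity. Under pure DP, any mechanism extends from a subset of datasets at twice the budget~\cite{borgs}, but pure DP itself costs a factor $\sqrt d$ here.

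Extension of Hilbert-valued Lipschitz maps from arbitrary subsets is classical~\cite{minty,jl,naor}. The known counterexamples do not settle our question, because our promise is hereditary: it must also hold on every sub-dataset of a stable dataset.

\subsection{Contributions}
We call the ratio of the required noise amplitude to its nominal value the \emph{overhead}. Let $\rho$ be the privacy parameter of the moments accountant, and put
\begin{equation}\label{eq:L}
\begin{aligned}
L&=\min\{\sqrt d,\;n^{1/3}\},\\
\Lambda(n)&=\min\{(d/\rho)^{1/6},\;((\log n)/\rho)^{1/4}\}.
\end{aligned}
\end{equation}
\begin{itemize}
\item For deterministic clients with a CJ, the optimal overhead is $\Theta(L)$ for all $n$ and $d$ (Theorems~\ref{thm:filter}, \ref{thm:cj} and~\ref{thm:detconv}). This also determines the optimal Euclidean stretch for Lipschitz extension from hereditary families of datasets.
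\item Over all mechanisms, the optimal overhead is $\Theta(\Lambda(n))$ in the parameter range of Theorem~\ref{thm:conv}, with polynomially many clients (Theorems~\ref{thm:rand} and~\ref{thm:conv}). In particular, the extension theorem of~\cite{borgs} has no constant-loss analogue for the moments accountant.
\item Clients with private coins attain overhead $O(\sqrt{(\log n)/\rho})$ over the air in any dimension (Theorem~\ref{thm:rand}).
\end{itemize}
To our knowledge, no dimension-free overhead polylogarithmic in $n$ was previously known under the moments accountant. The results are information-theoretic. Our designs may retrain on all $2^n$ subsets of the data, and superpolynomial query bounds arise even for scalars~\cite{linder}. Our converses use specially constructed update rules on large finite alphabets.

\subsection{Organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:design} gives the designs and their privacy guarantees, and Section~\ref{sec:conv} gives the converses. Section~\ref{sec:end} closes with open questions. Appendices A--E contain the proofs. Logarithms are natural, and $c,C>0$ are absolute constants that may change between occurrences.

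\section{System Model}\label{sec:model}
\subsection{Federated Learning Model}
Each of $K$ clients holds a dataset $D_i\in\Xc^n$, where $n\ge2$. For $R\subseteq[n]$, let $D^R$ be $D$ with the records in positions $R$ replaced by a blank symbol $*$. An \emph{update rule} is any function
\[
f:(\Xc\cup\{*\})^n\to\R^d,\qquad \|f\|\le\tau ,
\]
where $\|\cdot\|$ is the Euclidean norm. It represents local training on the non-blank records, followed by clipping. The rule $f_i^m$ of client $i$ in round $m$ may depend on earlier broadcasts and on public seeds. This covers FedAvg, FedProx and Upcycled-FL as used in~\cite{mao}. Put $\gamma=\tau/n$.

\begin{defn}[Stability]
A set $R$ is \emph{clean} for $D$ if $\|f(D^T)-f(D^{T\cup\{j\}})\|\le\gamma$ for all $T\supseteq R$ and all $j\in[n]$. The \emph{defect} $a(D)$ is the least size of a clean set. The dataset $D$ is \emph{stable} if $a(D)=0$.
\end{defn}

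The set $[n]$ is always clean. Clean sets are a form of the stable subsets of~\cite{kohli,ghazi,linder}. If $f$ is $1/n$ times a sum of per-record terms of norm at most $\tau$, every dataset is stable. We make no such assumption.

\subsection{Communication Model}
We use the single-antenna model of~\cite{mao} in real form. Client $i$ encodes its dataset as $u_i\in\R^d$ with $\|u_i\|\le\tau$. It transmits $\alpha_u u_i/(Kh_is_i)$, where $h_i$ is its channel gain and $\alpha_u$ is the scaling factor of the PS. The factor
\[
s_i=\max\{1,\alpha_u\tau/(K|h_i|\sqrt{P_i})\}
\]
enforces the power limit $P_i$ and does not depend on the data. The CJ sends standard Gaussian noise scaled by $\alpha_{CJ}$. With receiver noise variance $\sigma_c^2$, the PS obtains
\begin{equation}\label{eq:rx}
y=\frac1K\sum_{i=1}^K\frac{u_i}{s_i}+\Nc(0,\sigma^2I),\quad
\sigma^2=\frac{h_{CJ}^2\alpha_{CJ}^2+\sigma_c^2}{\alpha_u^2}.
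\end{equation}

\subsection{Differential Privacy}
The PS is honest but curious. Two inputs are \emph{neighbors} if they differ in one record. The \emph{sensitivity} of a map is the supremum of the distances between its values on neighbors.

\begin{defn}[\cite{abadi,bun}]
A mechanism is \emph{$\rho$-private} if its output densities $p,q$ on any two neighbors satisfy
\[
\int p^\alpha q^{1-\alpha}\le e^{\rho\alpha(\alpha-1)}\quad\text{for all }\alpha>1 .
\]
\end{defn}

This is the form of the moment bound in~\cite{mao}, also known as zero-concentrated DP. We use the following facts from~\cite{bun}.
\begin{enumerate}
\item[(P1)] A map of sensitivity $\Delta$ plus $\Nc(0,\sigma^2I)$ is $\rho$-private exactly when $\Delta^2\le2\rho\sigma^2$.
\item[(P2)] Budgets add under adaptive composition, and post-processing costs nothing.
\item[(P3)] $\rho$-privacy implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$. Here $(\varepsilon,\delta)$-DP means $\int(p-e^\varepsilon q)_+\le\delta$ for neighbors.
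\item[(P4)] Inputs that differ in $k$ records give outputs with Kullback--Leibler (KL) divergence at most $\rho k^2$.
\end{enumerate}
The nominal noise level is $\sigma_0=\tau/(Kn\sqrt\rho)$. If all datasets were stable, $\sigma=\sqrt2\sigma_0$ would make one round $\rho$-private.

\section{Private Encoding and Power Control}\label{sec:design}
\subsection{Deterministic Encoding}
Training on an arbitrary clean sub-dataset can move the update by order $k\gamma$ between neighbors of defect $k$. We use a penalized center of the clean updates instead. For an integer $k>a(D)$, let $c_k(D)$ be the minimizer of
\begin{equation}\label{eq:center}
\Phi_D(y)=\max_{\substack{R\text{ clean}\\|R|\le2k}}
\left(\|y-f(D^R)\|^2-36\gamma^2k|R|\right).
\end{equation}
Its square-root sensitivity is a deletion-based counterpart of Minty's H\"older extension theorem~\cite{minty}.

\begin{lem}\label{lem:center}
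The point $c_k(D)$ lies in the convex hull of the updates in~\eqref{eq:center}, and it equals $f(D)$ when $D$ is stable. If $D,D'$ are neighbors with defects below $k$, then $\|c_k(D)-c_k(D')\|\le7\gamma\sqrt k$.
\end{lem}

Shrinking the center to zero as the defect rises to $k$ adds $\tau/k$ to the sensitivity. The two terms balance at $k=n^{2/3}$.

\begin{thm}\label{thm:filter}
For every update rule $f$ there is an encoder $g$ of sensitivity at most $11\gamma L$, with $\|g\|\le\tau$, such that $g(D)=f(D)$ for every stable $D$. The value $g(D)$ depends only on the values $f(D^R)$, $R\subseteq[n]$.
\end{thm}
\begin{proof}
Lemma~\ref{lem:center} and the theorem are proved in Appendix A.
\end{proof}

\subsection{Privacy Analysis}
\begin{thm}\label{thm:cj}
Let the clients use the encoder of Theorem~\ref{thm:filter} in each of $M$ transmission rounds. For arbitrary update rules, the transcript is $\rho$-private on all datasets provided that in every round
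\begin{equation}\label{eq:cj}
h_{CJ}^2\alpha_{CJ}^2\ge\frac{121M\alpha_u^2\tau^2L^2}{2\rho(Kn)^2}-\sigma_c^2 .
\end{equation}
\end{thm}
\begin{proof}
Given the past, the mean in~\eqref{eq:rx} has sensitivity at most $11\gamma L/K$. By (P1) and~\eqref{eq:cj}, each round is $(\rho/M)$-private. Now apply (P2). Server-side steps, including the extrapolation in Upcycled-FL, are post-processing.
\end{proof}

As long as the datasets are stable for the rules encountered, the filtered and unfiltered iterations coincide for the same noise realization. Under that hypothesis, any convergence bound for the unfiltered algorithm applies at the noise level~\eqref{eq:cj}. Privacy does not depend on the hypothesis.

\subsection{Randomized Encoding}
A client with private coins can fall silent when its defect exceeds a random level. Every order $\alpha$ must be controlled, so the rare event of a high level cannot be discarded. At high levels we therefore spread the output over all clean updates.

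\begin{thm}\label{thm:rand}
Let $0<\rho\le1$, and let the update rules be arbitrary.
\begin{enumerate}
\item[(a)] There is a randomized encoder that sends $f(D)$ with probability at least $1-n^{-10}$ on every stable $D$, and for which one round of~\eqref{eq:rx} is $\rho$-private whenever $\sigma\ge C\sigma_0\sqrt{(\log n)/\rho}$.
\item[(b)] Suppose $\rho\ge1/\min\{d,n\}$. A trusted curator has a $\rho$-private mechanism whose output $Y$ satisfies
\[
\Big(\E\Big\|Y-\frac1K\sum_if_i(D_i)\Big\|^2\Big)^{1/2}\le C\sigma_0\sqrt d\,\Lambda(Kn)
\]
whenever all $D_i$ are stable.
\end{enumerate}
Both designs evaluate the rules only on sub-datasets of their input.
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

For $M$ rounds, one applies the theorem with $\rho/M$.

\section{Converse Analysis}\label{sec:conv}
The converses allow the designer to know the update rules completely. The first also tolerates bias. When $d\ge n^{2/3}$, the permitted bias is a constant fraction of the clipping radius.

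\begin{thm}\label{thm:detconv}
For all $n$ and $d$ there is an update rule $f$ with the following property. Every $g:\Xc^n\to\R^d$ that satisfies $\|g(D)-f(D)\|\le c\gamma L^3$ on all stable datasets has sensitivity at least $c\gamma L$.
\end{thm}
\begin{proof}
See Appendix D.
\end{proof}

By (P1), deterministic clients that deliver their stable updates unattenuated need $\sigma\ge c\sigma_0L$. This matches Theorem~\ref{thm:cj} for a single round. The second converse places no restriction on the architecture.

\begin{thm}\label{thm:conv}
Suppose $1/d\le\rho\le1$, $n\ge\rho^{-C}$ and $d\le K\sqrt n$. There are update rules $f_1,\dots,f_K$ such that every $\rho$-private mechanism satisfies
\[
\Big(\E\Big\|Y-\frac1K\sum_if_i(D_i)\Big\|^2\Big)^{1/2}\ge c\sigma_0\sqrt d\,\Lambda(n)
\]
on some input in which all $D_i$ are stable.
\end{thm}
\begin{proof}
See Appendix E.
\end{proof}

In this range, with $K\le n^{O(1)}$, the minimax root-mean-square error therefore has order
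\[
\frac{\tau}{Kn}\min\left\{\Big(\frac d\rho\Big)^{2/3},\ \frac{\sqrt d\,(\log n)^{1/4}}{\rho^{3/4}}\right\}.
\]

The obstacle in both converses is that nearby stable datasets share most of their sub-datasets. A hard rule must be Lipschitz on all of these at once. The next lemma achieves this for an arbitrary graph. It is stated in units where $\gamma=1$.

\begin{lem}[Embedding]\label{lem:embed}
Let $G$ be a finite simple graph of maximum degree at most $Q\ge2$. Let $r\ge\ell\ge1$ be integers, and let $F:V(G)\to\R^d$ satisfy
\begin{equation}\label{eq:coarse}
\|F(u)\|\le r,\qquad\|F(u)-F(v)\|\le\dist(u,v)+\ell .
\end{equation}
If $n\ge2^{15}Q^4r$, there are a finite alphabet $\Xc$, a rule $f$ with $\|f\|\le r$, and distributions $\pi_u$ on $\Xc^n$, $u\in V(G)$, such that:
\begin{enumerate}
\item[(i)] for adjacent $u,v$, some coupling of $\pi_u$ and $\pi_v$ is supported on neighbors;
\item[(ii)] each $D$ in the support of $\pi_u$ differs in at most $2\ell$ records from a stable $D^\star$ with $\|25f(D^\star)-F(u)\|\le3\ell$.
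\end{enumerate}
\end{lem}
\begin{proof}
See Appendix C.
\end{proof}

We apply the lemma to graphs in which $F$ moves by order $\sqrt\ell$ along an edge, but by at most $\ell$ along any path of $\ell$ edges. Stability sees only the long paths, whereas privacy constrains single edges.

\section{Conclusion}\label{sec:end}
Cooperative jamming can provide record-level DP for arbitrary local training with deterministic clients. The optimal overhead has order $\min\{\sqrt d,n^{1/3}\}$. Client randomness reduces the dependence on $n$ to a power of $\log n$, and even a trusted curator cannot remove it. For randomized clients over the air, our bounds leave the exponent of $\log n$ between $1/4$ and $1/2$. It also remains to identify natural training algorithms for which the encoders can be computed efficiently.

\section*{Appendix}
We rescale so that $\gamma=1$ and $\tau=n$. We write $R+j$ for $R\cup\{j\}$. Two facts follow from the definition of a clean set.
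\begin{enumerate}
\item[(F1)] Let $D,D'$ differ only in position $j$, and let $R$ be clean for $D$. Then $R+j$ is clean for both, and $f(D'^{R+j})=f(D^{R+j})$ is within $1$ of $f(D^R)$. In particular, $|a(D)-a(D')|\le1$.
\item[(F2)] If $R,R'$ are clean for $D$, then $\|f(D^R)-f(D^{R'})\|\le|R|+|R'|$. To see this, pass through $R\cup R'$.
\end{enumerate}

\subsection*{A. Proof of Lemma~\ref{lem:center} and Theorem~\ref{thm:filter}}
The function $\Phi_D(y)-\|y\|^2$ is a maximum of affine functions. Hence the minimizer is unique, and
\begin{equation}\label{eq:strong}
\Phi_D(y)\ge\Phi_D(c_k(D))+\|y-c_k(D)\|^2 .
\end{equation}
Projection onto the convex hull of the updates increases no term of~\eqref{eq:center}, so $c_k(D)$ lies in that hull. If $D$ is stable, then $\Phi_D(y)\ge\|y-f(D)\|^2$. At $y=f(D)$ every term is at most $|R|^2-36k|R|\le0$. Thus $c_k(D)=f(D)$.

Let $D,D'$ differ in position $j$ and have defects below $k$. By (F1), they have a common clean set $R_0\ni j$ with $|R_0|\le k$. By (F2), all updates in $\Phi_D$ and $\Phi_{D'}$ lie in the ball $B$ of radius $3k$ about $f(D^{R_0})$. So do both minimizers.

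Fix $y\in B$. A term with $|R|=2k$ is at most $(6k)^2-72k^2=-36k^2$, which does not exceed the term of $R_0$. Hence some $R$ with $|R|<2k$ attains $\Phi_D(y)$. Then $R+j$ appears in $\Phi_{D'}$. Passing from $R$ to $R+j$ changes the squared distance by at most $12k$ and the penalty by at most $36k$. By symmetry, $|\Phi_D-\Phi_{D'}|\le48k$ on $B$. Apply~\eqref{eq:strong} to each dataset at the other's minimizer and add. This gives $2\|c_k(D)-c_k(D')\|^2\le96k$, which proves the lemma.

For the theorem, first suppose $L=n^{1/3}$. Put $k=\lceil n^{2/3}\rceil$ and
\[
g(D)=\begin{cases}(1-a(D)/k)\,c_k(D),&a(D)<k,\\0,&a(D)\ge k.\end{cases}
\]
By the lemma and (F1), the sensitivity is at most $7\sqrt k+n/k\le11n^{1/3}$.

If $L=\sqrt d$, use McShane's formula in each coordinate $b$:
\[
\tilde g_b(D)=\max_{R\text{ clean}}\big(f_b(D^R)-|R|\big).
\]
This equals $f_b(D)$ on stable datasets, and it has sensitivity at most $2$ by (F1). Let $g$ be the projection of $\tilde g$ onto the ball of radius $n$. Its sensitivity is at most $2\sqrt d$. \hfill$\square$

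\subsection*{B. Proof of Theorem~\ref{thm:rand}}
\begin{lem}\label{lem:convert}
Let $0<\kappa\le1/16$. Suppose $\int p^\alpha q^{1-\alpha}\le9e^{8\kappa\alpha^2}$ for all $\alpha\ge1$, and likewise with $p,q$ exchanged. Then $\int p^\alpha q^{1-\alpha}\le e^{C\kappa\alpha(\alpha-1)}$ for all $\alpha>1$.
\end{lem}
\begin{proof}
Put $\alpha_0=\kappa^{-1/2}\ge4$. If $\alpha\ge\alpha_0/2$, use $1\le4\kappa\alpha^2$ and $\alpha^2\le2\alpha(\alpha-1)$. Otherwise let $X=\log(p/q)$. The hypotheses at orders $\alpha_0$ and $\alpha_0+1$ give $\E_qe^{\alpha_0|X|}\le C$. Consequently $\E_qX^2e^{\alpha|X|}\le C\kappa$. Differentiation shows that
\[
e^{\alpha x}-1-\alpha(e^x-1)\le\tfrac12\alpha(\alpha-1)x^2e^{\alpha|x|}.
\]
Take expectations at $x=X$ and use $\E_qe^X=1$.
\end{proof}

\emph{Step 1: candidates.} Fix $\kappa\le1/16$ and an integer $J\ge1$. Write $c(D)=c_{3J+1}(D)$. For $t\in\Z$, let $\theta_t$ be $(t-2J)/J$ clipped to $[0,1]$. Define a list $V_t(D)$ as follows.
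\begin{itemize}
\item If $t<a(D)$, its only entry is $0$.
\item If $a(D)\le t\le2J$, its only entry is $c(D)$.
\item Otherwise it has the entry $(1-\theta_t)c(D)+\theta_tf(D^R)$ for each clean $R$ with $|R|\le t$. We call these levels \emph{high}.
\end{itemize}
The center is defined whenever its coefficient is nonzero. A high list has at most $(n+1)^t$ entries and diameter at most $2t$. All entries have norm at most $n$.

Let $D,D'$ differ in position $j$. We give each $v\in V_t(D)$ a partner $v'\in V_{t'}(D')$. If $t<a(D)$, take $t'=t-1$ and $v'=0$. Otherwise take $t'=t+1$ and replace $R$ by $R+j$. For $t\le2J$, use any clean $R$ with $|R|\le t$ for this purpose. The map $t\mapsto t'$ is injective. In the second case,
\begin{align*}
v-v'={}&(1-\theta_t)\big(c(D)-c(D')\big)\\
&+\theta_t\big(f(D^R)-f(D'^{R+j})\big)\\
&+(\theta_{t+1}-\theta_t)\big(c(D')-f(D'^{R+j})\big).
\end{align*}
The first and third terms are absent when $t\ge3J$. By Lemma~\ref{lem:center}, (F1) and (F2), the three norms are at most $14\sqrt J$, $1$ and $11$. Hence
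\begin{equation}\label{eq:partner}
\|v-v'\|\le26\sqrt J .
\end{equation}
The centers do not depend on $R$. So within one level, the vectors $v-v'$ form a set of diameter at most $2+6=8$.

\emph{Step 2: the two mechanisms.} Let $\varphi_v$ be the density of $\Nc(v,\varsigma^2I)$, where $\varsigma=26\sqrt{J/\kappa}$. Let $w_t=e^{-\kappa(t-J)^2}/W$, where $W=\sum_{x\in\Z}e^{-\kappa x^2}$. Define
\[
P_D=\sum_{t\in\Z}w_t\bigoplus_{v\in V_t(D)}\varphi_v,\qquad Z_D=\int P_D\ge1,
\]
where $\bigoplus$ is either the sum or the pointwise maximum. The output density is $P_D/Z_D$. We require
\begin{align}
&\kappa J\ge8\log(n+1)&&\text{(sum)},\label{eq:sum}\\
&\kappa J^2\ge\log(n+1)\ \text{ or }\ \kappa J^3\ge d&&\text{(maximum)}.\label{eq:max}
\end{align}

\emph{Step 3: moments.} For $\alpha\ge1$, the function $(p,q)\mapsto p^\alpha q^{1-\alpha}$ is convex and homogeneous of degree one, and hence subadditive. It is also nonincreasing in $q$. By~\eqref{eq:partner},
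\[
\varphi_v^\alpha\varphi_{v'}^{1-\alpha}\le e^{\kappa\alpha^2/2}\varphi_{v''},\qquad v''=v+(\alpha-1)(v-v').
\]
It follows that
\begin{equation}\label{eq:levels}
\int P_D^\alpha P_{D'}^{1-\alpha}\le e^{\kappa\alpha^2/2}\sum_tw_t\Big(\frac{w_t}{w_{t'}}\Big)^{\alpha-1}B_t ,
\end{equation}
where $B_t=1$ unless $t$ is high. At a high level we can take $B_t=2^\alpha(n+1)^t$ for the sum, since $R\mapsto R+j$ is at most two-to-one. For the maximum we can take $B_t=\int\max_v\varphi_{v''}$.

Put $x=t-J$. At a high level, $x>J$ and $t\le2x$. We claim that
\begin{equation}\label{eq:B}
\log B_t\le\kappa x^2/2+\kappa\alpha^2 .
\end{equation}
For the sum, \eqref{eq:sum} gives $t\log(n+1)\le\kappa x^2/4$ and $\alpha\log2\le\alpha\kappa x\le\kappa x^2/4+\kappa\alpha^2$.

For the maximum we use the McMullen--Vitale bound on the Wills functional~\cite{vitale}. For a finite set $A\subset\R^d$ and $\xi\sim\Nc(0,I)$, it states that
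\[
\log\int\max_{v\in A}\varphi_v\le\frac1\varsigma\,\E\max_{v\in A}\langle\xi,v\rangle .
\]
The expectation is at most $\operatorname{diam}(A)\min\{\sqrt d,\sqrt{2\log|A|}\}$. The points $v''$ have diameter at most $2t+8\alpha$. By~\eqref{eq:max} and $t>2J$, the minimum is at most $t\sqrt{\kappa J}$. Therefore
\[
\log B_t\le\frac{\kappa t(2t+8\alpha)}{26}\le\frac{\kappa(12x^2+16\alpha^2)}{26},
\]
which proves~\eqref{eq:B}. The same estimates applied to the list itself give $\int\bigoplus_v\varphi_v\le e^{\kappa x^2/2}$ in both cases.

We have $w_t/w_{t'}\le e^{\kappa(2|x|+1)}$ and $2\alpha|x|\le x^2/4+4\alpha^2$. Separating even and odd $x$ gives $\sum_xe^{-\kappa x^2/4}\le3W$. Hence~\eqref{eq:levels} is at most $3e^{7\kappa\alpha^2}$. The levels outside $[0,2J]$ have total mass at most
\[
\frac1W\sum_{|x|>J}e^{-\kappa x^2/2}\le\beta:=3e^{-\kappa J^2/4}.
\]
Thus $1\le Z_D\le e^\beta$. If $\beta\le\sqrt\kappa$, normalization multiplies the moment by at most $e^{\alpha\beta}\le e^{1+\kappa\alpha^2}$. By Lemma~\ref{lem:convert}, both mechanisms are then $C\kappa$-private. On a stable dataset, every level in $[0,2J]$ has the single entry $f(D)$, and these levels have probability at least $1-\beta$.

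\emph{Step 4: part (a).} Take the sum, with $\kappa=c\rho$ and $J=\lceil8\log(n+1)/\kappa\rceil$. Then $\beta\le\sqrt\kappa\,n^{-10}$. The client draws a level $t$ together with an entry $v\in V_t(D)$, each pair having probability proportional to $w_t$. It sends $u=v$. The vector $u+\Nc(0,\varsigma^2I)$ has density $P_D/Z_D$. If $\sigma\ge\varsigma/K$, then~\eqref{eq:rx} is a post-processing of this vector when the other datasets are fixed. Finally, $\varsigma/K\le C\sigma_0\sqrt{(\log n)/\rho}$.

\emph{Step 5: part (b).} Pool the $N=Kn$ records and use the rule $f=\sum_if_i$. The pooled dataset is stable if all $D_i$ are. Take the maximum, with $N$ in place of $n$, with $\kappa=c\rho$, and with
\[
J=\Big\lceil C\min\big\{\sqrt{\log(N+1)/\kappa},\,(d/\kappa)^{1/3}\big\}\Big\rceil .
\]
Put $q=\min\{N,d\}$. Since $\rho\ge1/q$, a large $C$ makes $\kappa J^2$ exceed any prescribed multiple of $\log(q+1)$. So $\beta\le\min\{\sqrt\kappa,q^{-2}\}$. We obtain a $(\rho/2)$-private output $Y_1$ with $\varsigma\le C\Lambda(N)/\sqrt\rho$.

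It remains to control the error at the rare levels. Theorem~\ref{thm:filter} and (P1) give an independent $(\rho/2)$-private output $Y_0$. On stable inputs, $\xi=Y_0-f(D)$ is centered Gaussian with $e_0^2:=\E\|\xi\|^2\le Cqd/\rho$. Project $Y_1$ onto the ball of radius $b=e_0\beta^{-1/4}$ about $Y_0$. If $\|\xi\|\le b$, the resulting error is at most $\min\{\|Y_1-f(D)\|,2b\}$. Otherwise it is at most $2\|\xi\|$. The mean squared error is therefore at most
\[
d\varsigma^2+4\beta b^2+\frac{4\E\|\xi\|^4}{b^2}\le d\varsigma^2+16\sqrt\beta\,e_0^2\le\frac{Cd\Lambda(N)^2}{\rho}.
\]
Divide the output by $K$. \hfill$\square$

\subsection*{C. Proof of Lemma~\ref{lem:embed}}
Every finite graph has finite covers of arbitrarily large girth, because free groups are residually finite. Pulling $F$ back to a cover preserves~\eqref{eq:coarse}. The edges above $uv$ match the fiber of $u$ with the fiber of $v$. So the conclusion passes from a cover to $G$ by averaging the distributions over fibers. We may thus assume that $G$ has girth greater than $8r$. For a subtree $S$, let $|S|$ be its number of edges.

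\emph{Step 1: labels.} There is a labeling $\chi:E(G)\to[n]$ such that
\begin{equation}\label{eq:labels}
|\chi(S)|\ge|S|/2\quad\text{for all subtrees with }|S|\le8r .
\end{equation}
To see this, choose independent uniform labels. A subtree with $s$ edges fails only if more than $s/2$ of its edges repeat an earlier label. This has probability at most $2^s(s/n)^{s/2}\le(32Q^2)^{-s}$. An edge lies in at most $Q^{2s}$ subtrees of size $s$, since each is traced by a closed walk of length $2s$. Put $x_S=(16Q^2)^{-|S|}$. For each edge $e$ we have $\sum_{S\ni e}x_S\le1/15$. Therefore
\[
x_S\prod_{S'\text{ sharing an edge with }S}(1-x_{S'})\ge(32Q^2)^{-|S|}.
\]
The general Lov\'asz local lemma~\cite[Ch.~5]{alon} now gives~\eqref{eq:labels}.

\emph{Step 2: a parametric subtree.} For a vertex $u$, a set $R$ with $|R|\le r$, and $t\in(0,1/4]$, maximize
\[
U_R(S)=t|S|-|\chi(S)\setminus R|
\]
over subtrees containing $u$ with at most $8r$ edges. The one-vertex tree has value $0$. By~\eqref{eq:labels}, $U_R(S)\le|R|-|S|/4$. So every maximizer has at most $4|R|$ edges.

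We use the standard monotonicity argument of parametric submodular optimization~\cite{topkis}. Let $S,S'$ be maximizers for $R\subseteq R'$, respectively. By the girth bound, $S\cup S'$ and $S\cap S'$ are admissible subtrees. Moreover,
\begin{align*}
&U_{R'}(S\cup S')-U_{R'}(S')\\
&\quad=t|S\setminus S'|-|\chi(S)\setminus(\chi(S')\cup R')|\\
&\quad\ge U_R(S)-U_R(S\cap S')\ge0 .
\end{align*}
So $S\cup S'$ is a maximizer for $R'$. Hence there is a largest maximizer $S_t(u,R)$, and it grows with $R$.

As a function of $t$, the optimal value is piecewise linear and tends to $0$ at $0$. Its slope is $|S_t(u,R)|$ except at finitely many points. Adding one element to $R$ raises the value by at most $1$. Thus, for $|R|<r$,
\begin{equation}\label{eq:growth}
\int_0^{1/4}\big(|S_t(u,R+j)|-|S_t(u,R)|\big)\,dt\le1 .
\end{equation}

Suppose $uv$ is an edge with label in $R$. Every maximizer for $u$ contains $v$, since otherwise adding this edge would gain $t$. By symmetry, $u$ and $v$ have the same maximizers, so
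\begin{equation}\label{eq:inv}
S_t(u,R)=S_t(v,R)\quad\text{if }\chi(uv)\in R .
\end{equation}

\emph{Step 3: values after deletions.} Choose a maximal set of \emph{terminals} at pairwise distance greater than $2\ell$. Every vertex is within $2\ell$ of a terminal. Let $\tilde F(u)$ be the value of $F$ at a nearest terminal. Then $\|\tilde F(u)-\tilde F(v)\|\le\dist(u,v)+5\ell$. Also, $\tilde F$ is constant on the ball of radius $\ell$ about each terminal.

Let $A(S)$ be the average of $\tilde F$ over the vertices of $S$. If $S\subseteq S'$ are subtrees containing a common terminal, then
\begin{equation}\label{eq:avg}
\|A(S)-A(S')\|\le6(|S'|-|S|).
\end{equation}
Indeed, the averages are equal if $|S'|\le\ell$. Otherwise $\tilde F$ has diameter at most $6|S'|$ on $S'$, and the new vertices form a fraction $(|S'|-|S|)/(|S'|+1)$ of its vertices.

Put $\psi_u(R)=0$ for $|R|>r$, and otherwise
\[
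\psi_u(R)=\frac1{25}\Big(1-\frac{|R|}r\Big)\cdot4\int_0^{1/4}A(S_t(u,R))\,dt .
\]
Let $z$ be a terminal. Then $\psi_z(\emptyset)=F(z)/25$. By~\eqref{eq:growth}, \eqref{eq:avg} and $\|A(S)\|\le r$,
\begin{equation}\label{eq:lip}
\|\psi_z(R)-\psi_z(R+j)\|\le\frac{24+1}{25}=1\quad\text{for all }R,j .
\end{equation}

\emph{Step 4: records.} We use the $\Z_2$-homology cover; see~\cite{ags} for its wall structure. Fix a root in each component of $G$. A \emph{configuration at $u$} is a pair $(o,\omega)$. Here $o$ is the root of the component of $u$, and $\omega$ is a set of edges of that component whose odd-degree vertices form the set $\{o\}\triangle\{u\}$. The $j$th record of the associated dataset is
\[
\big(o,\ \{e\in\omega:\chi(e)=j\}\big).
\]
Let $\pi_u$ be uniform on the datasets of configurations at $u$. Toggling the edge $uv$ is a bijection onto the configurations at $v$, and it changes one record. This proves (i).

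For a dataset $D$ at $u$, define $f(D^R)=\psi_u(R)$. Let $f=0$ on all other inputs. To check consistency, suppose $D^R=D'^R$ with $D$ at $u$ and $D'$ at $v$. If $|R|>r$, both values are $0$. Otherwise the roots agree, and all edges of $\omega\triangle\omega'$ have labels in $R$. The odd-degree vertices of this edge set are $\{u\}\triangle\{v\}$, so it connects $u$ to $v$. By~\eqref{eq:inv}, $\psi_u(R)=\psi_v(R)$.

By~\eqref{eq:lip}, datasets at terminals are stable. Toggling a shortest path from $u$ to a nearest terminal $z$ changes at most $2\ell$ records, and $\|F(z)-F(u)\|\le3\ell$. This proves (ii). \hfill$\square$

\subsection*{D. Proof of Theorem~\ref{thm:detconv}}
Let $\ell\le d$ be a sufficiently large integer. Regular graphs of any degree at least $3$ and arbitrarily large girth exist~\cite{erdos}. Take a cubic graph $H$ of girth greater than $\ell^2$. Give each edge an independent uniform \emph{voltage} in $\{\pm1\}^\ell$, which changes sign when the edge is reversed. The voltage of a walk is the sum along it.

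Let $V$ be the voltage of a path with at most $\ell$ edges. Its coordinates are independent and satisfy $\E e^{V_b^2/(4\ell)}\le\sqrt2$. Hence $\Pr(\|V\|>4\ell)\le e^{-3\ell}$. Delete every edge that lies on such a path with $\|V\|>4\ell$. A given edge is deleted with probability at most $\sum_{s\le\ell}9^se^{-3\ell}\le2^{1-\ell}$.

Let $G$ have vertex set $V(H)\times\Z_\ell^\ell$. Join $(u,w)$ to $(u',w+v)$ whenever the edge from $u$ to $u'$ survives and has voltage $v$. Put
\[
F(u,w)=\frac{\ell}{8\pi}\big(\cos(2\pi w_b/\ell)\big)_{b\le\ell},
\]
padded with zeros. Removing backtracks turns a walk of length at most $\ell$ in $H$ into a path with the same voltage $V$. Along the corresponding walk in $G$, the map $F$ changes by at most $\|V\|/4\le\ell$. So~\eqref{eq:coarse} holds with $r=\lceil\ell^{3/2}\rceil$.

Start a walk $X_0,X_1,\dots$ at a uniform vertex of $G$. At each step it picks one of the three incident edges of $H$ uniformly, and it crosses that edge unless it was deleted. This chain is symmetric and stationary.

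First ignore the deletions. After $\ell^2$ steps, the walk in $H$ reduces to a path of length $s\le\ell^2$. We have $\E s\ge\ell^2/3$, since each step lengthens the reduced path with probability at least $2/3$. Averaging over the voltages and the initial $w$ gives
\[
\E\|F(X_{\ell^2})-F(X_0)\|^2=\frac{\ell^3}{(8\pi)^2}\,\E\big(1-\cos^s(2\pi/\ell)\big).
\]
Here $1-\cos^s(2\pi/\ell)\ge1-e^{-2\pi^2s/\ell^2}\ge0.9s/\ell^2$, so the last expectation is at least $0.3$. The walk meets a deleted edge with probability at most $\ell^22^{1-\ell}$, and $\|F\|\le\ell^{3/2}/(8\pi)$. For large $\ell$ we can therefore fix voltages for which the chain on $G$ satisfies
\begin{equation}\label{eq:move}
\big(\E\|F(X_{\ell^2})-F(X_0)\|^2\big)^{1/2}\ge\frac{\ell^{3/2}}{16\pi}.
\end{equation}

Apply Lemma~\ref{lem:embed} with $Q=3$, which requires $n\ge C\ell^{3/2}$. Suppose $g$ has sensitivity $\Delta$ and is within $B$ of $f$ on stable datasets. Put $\bar g(x)=25\,\E_{\pi_x}g$. By (i), $\bar g$ changes by at most $25\Delta$ along an edge. By (ii), $\|\bar g-F\|\le50\ell\Delta+25B+3\ell$ everywhere.

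Hilbert space has Markov type $2$~\cite{ball}, which means that
\[
\E\|\bar g(X_t)-\bar g(X_0)\|^2\le t\,\E\|\bar g(X_1)-\bar g(X_0)\|^2 .
\]
This follows by diagonalizing the chain and using $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$. Taking $t=\ell^2$ and comparing with~\eqref{eq:move} gives
\[
\frac{\ell^{3/2}}{16\pi}\le125\ell\Delta+50B+6\ell .
\]
With $\ell=\lfloor\min\{d,cn^{2/3}\}\rfloor$, this proves the theorem when $L$ exceeds an absolute constant.

For bounded $L$, use binary records and let $f$ count the ones in its first coordinate. All datasets are stable, so $\Delta\ge1-2B$. A small enough $c$ covers this case. \hfill$\square$

\subsection*{E. Proof of Theorem~\ref{thm:conv}}
\begin{lem}\label{lem:block}
There is an absolute constant $\zeta_0$ with the following property. Let $\rho\le1$, and let $\ell$ be a positive integer with $\zeta:=\rho\ell^2\ge\max\{\zeta_0,\log\ell\}$. Put $k=\lceil400\zeta\ell\rceil$. There are an $\R^{2k}$-valued update rule on $n_0\le e^{50\zeta}$ records, and a distribution on its stable datasets, under which every $\rho$-private mechanism has mean squared error at least $c\ell k/\rho$.
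\end{lem}
\begin{proof}
We take $\zeta_0$ large throughout. Then $\ell\ge\sqrt\zeta$ is large as well. Put
\[
T=\sqrt\zeta,\quad b=80\sqrt\rho,\quad\varepsilon=10\rho\ell,\quad Q=\lceil e^{10\zeta}\rceil .
\]
Note that $b\le T$ and $\varepsilon=10\zeta/\ell\ge e^{-\zeta}$. By (P3), a $\rho$-private mechanism is $(\varepsilon,e^{-16\zeta})$-DP.

Let $\Psi$ be the standard Gaussian upper tail, and set
\[
p_+=\Psi(T-b)-e^{-3\zeta},\qquad p_-=\Psi(T)+e^{-3\zeta}.
\]
Since $-(\log\Psi)'(x)\ge x$, we have $\Psi(T-b)/\Psi(T)\ge e^{bT/2}=e^{4\varepsilon}$. Also $\Psi(T)\ge e^{-\zeta}$. Hence
\begin{equation}\label{eq:gain}
p_+\ge e^{3\varepsilon}p_-\ge e^{-\zeta}.
\end{equation}

\emph{Step 1: voltages.} Let $H$ be $Q$-regular with girth greater than $\ell$. We claim that there are antisymmetric voltages in $\R^k$ with three properties.
\begin{enumerate}
\item[(V1)] Every edge voltage satisfies $\|v\|^2>k/2$.
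\item[(V2)] Every path with at most $\ell$ edges has voltage of norm less than $4\sqrt{\ell k}$.
\item[(V3)] For each vertex and each unit vector $\theta$, at least $Qp_+$ outgoing voltages satisfy $\langle\theta,v\rangle>T-b$, and at most $Qp_-$ satisfy $\langle\theta,v\rangle\ge T$.
\end{enumerate}
Choose independent standard Gaussian voltages. By chi-square tail bounds, (V1) fails at a given edge with probability at most $e^{-k/16}$. Likewise, (V2) fails on a given path with probability at most $e^{-3k}$.

The Vapnik--Chervonenkis inequality~\cite[Chs.~12--13]{dgl} bounds the probability that $Q$ samples misestimate the measure of some halfspace in $\R^k$ by more than $\eta$. The bound is $8(Q+1)^{k+1}e^{-Q\eta^2/32}$. Take $\eta=e^{-3\zeta}$ and use $k\le401\zeta e^\zeta$. Then (V3) fails at a given vertex with probability at most $e^{-k}$.

Thus every bad event has probability at most $e^{-25\zeta\ell}$. Each involves at most $Q$ edges, and each edge is involved in at most $3+\ell^2Q^{\ell-1}\le Q^\ell$ events. The dependency degree is at most $Q^{\ell+1}\le e^{22\zeta\ell}$, so the symmetric local lemma proves the claim. All three conditions are open, with (V3) open by compactness of the sphere. We may therefore take the voltages rational.

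\emph{Step 2: the graph.} Put $r_2=k/(8b)$. Then $4\sqrt{\ell k}\le r_2/4$. Choose an integer $P\in[4r_2,5r_2]$. The voltages generate a finite subgroup $\Gamma$ of the torus $(\R/P\Z)^k$. Define the $Q$-regular graph $G$ on $V(H)\times\Gamma$ as in Appendix D, without deletions. With $s=\frac14\sqrt{\ell/k}$, let
\[
F(u,w)=\frac{sP}{2\pi}\Big(\cos\frac{2\pi w_j}P,\ \sin\frac{2\pi w_j}P\Big)_{j\le k}.
\]
Distances between values of $F$ lie between $2s/\pi$ and $s$ times the torus distance. By (V2), a walk of length at most $\ell$ changes $F$ by at most $\ell$. Also $\|F\|\le sr_2\sqrt k\le e^{5\zeta}$. So Lemma~\ref{lem:embed} applies with $r=\lceil e^{5\zeta}\rceil$ and $n_0=2^{15}Q^4r\le e^{50\zeta}$.

Draw $x$ uniformly from $V(G)$, draw $D\sim\pi_x$, and let $D^\star$ be given by (ii). The law of $D^\star$ is our distribution. Put $r_1=sr_2/(2\pi)=c\sqrt{\ell k/\rho}$. Since $\sqrt{\ell k/\rho}\ge20\ell^2$, we have $3\ell\le r_1/2$. It suffices to show that every $\rho$-private mechanism run on $D^\star$ satisfies
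\begin{equation}\label{eq:goal}
\Pr\big(25\|Y-f(D^\star)\|\le r_1/2\big)<1/2 .
\end{equation}

\emph{Step 3: accuracy survives with small probability.} Suppose~\eqref{eq:goal} fails. Let $p_x$ be the density of $25Y$ when the input has law $\pi_x$, with respect to a common dominating measure. For $y\in\R^{2k}$, let
\[
S_0(y)=\{x:\|F(x)-y\|\le r_1\}.
\]
Let $S_t(y)$ be the set of vertices within graph distance $t$ of $S_0(y)$. Define
\[
\mu_t=\frac1{|V(G)|}\int\sum_{x\in S_t(y)}p_x(y)\,dy\le1 .
\]
The event $\|25Y-F(x)\|\le r_1$ has probability at least $1/2$ when the mechanism runs on $D^\star$. It has probability $\mu_0$ when the mechanism runs on $D$. By (P4), the KL divergence between these experiments is at most $4\zeta$. Data processing gives $\frac12\log(1/\mu_0)-\log2\le4\zeta$. Therefore $\mu_0\ge e^{-9\zeta}$.

\emph{Step 4: expansion.} Fix $y$ with $S_0(y)\ne\emptyset$, and let $w_y$ be the torus coordinate of one of its elements. All of $S_0(y)$ lies within torus distance $\pi r_1/s=r_2/2$ of $w_y$. By (V2), all of $S_\ell(y)$ lies within $r_2$. Since $P\ge4r_2$, for these vertices and their neighbors we can regard $z=w-w_y$ as a vector in $\R^k$.

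For adjacent vertices, write $x\to x'$ if $\|z'\|\ge\|z\|+T$. Let $x\in S_\ell(y)$ and write $z=\|z\|\theta$ with $\theta$ a unit vector. If an outgoing voltage has $\langle\theta,v\rangle>T-b$, then
\[
\|z+v\|^2\ge\|z\|^2+2\|z\|(T-b)+k/2\ge(\|z\|+T)^2,
\]
because $2br_2=k/4$ and $T^2\le k/4$. So $x$ has at least $Qp_+$ outgoing arrows. An incoming arrow corresponds to an outgoing voltage with $\|z+v\|\le\|z\|-T$. This forces $\langle-\theta,v\rangle\ge T$. So $x$ has at most $Qp_-$ incoming arrows.

For $t<\ell$, summing over the arrows that start in $S_t(y)$ gives
\begin{align*}
Qp_+\sum_{x\in S_t(y)}p_x(y)\le{}&e^\varepsilon Qp_-\sum_{x\in S_{t+1}(y)}p_x(y)\\
&+\sum_{x\sim x'}\big(p_x(y)-e^\varepsilon p_{x'}(y)\big)_+ ,
\end{align*}
where the last sum runs over all ordered adjacent pairs. The inequality is trivial if $S_0(y)$ is empty. By (i) and convexity, each term of the last sum integrates to at most $e^{-16\zeta}$. Hence
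\[
p_+\mu_t\le e^\varepsilon p_-\mu_{t+1}+e^{-16\zeta}.
\]
Using~\eqref{eq:gain}, $\mu_t\ge\mu_0\ge e^{-9\zeta}$ and $\varepsilon\ge e^{-\zeta}$, we obtain
\[
\mu_{t+1}\ge e^{2\varepsilon}(\mu_t-e^{-15\zeta})\ge e^\varepsilon\mu_t .
\]
Thus $\mu_\ell\ge e^{10\zeta}e^{-9\zeta}>1$, a contradiction.
\end{proof}

To prove the theorem, first let $\min\{n,d\}$ exceed a large absolute constant. Take $\ell=\lfloor c_0\Lambda(n)^2\rfloor$ with $c_0$ small. Then $e^{50\zeta}\le n^{1/4}$ and $2k\le d$. Since $\rho\ge1/d$,
\[
\zeta\ge\tfrac14c_0^2\min\{\log n,\,d^{1/3}\}.
\]
If the exponent in the hypothesis $n\ge\rho^{-C}$ is large enough, this is at least $\max\{\zeta_0,\log(1/\rho)\}$. Then $\log\ell=\frac12\log(\zeta/\rho)\le\zeta$, so Lemma~\ref{lem:block} applies.

Place $\lfloor d/(2k)\rfloor$ copies of its rule on disjoint sets of records and in orthogonal coordinate blocks. Each client can hold at least $\sqrt n$ copies, so they fit. The resulting rules have norm at most $n$. Draw the datasets of the copies independently from the distribution of the lemma, and fix the unused records. Every client's dataset is then stable.

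Conditionally on the other copies, the mechanism is $\rho$-private for each copy. Summing the bound of the lemma over the blocks gives
\[
\E\Big\|KY-\sum_if_i(D_i)\Big\|^2\ge\frac{c\,\ell d}{\rho}\ge\frac{c\,d\Lambda(n)^2}{\rho}.
\]
Some stable input attains at least this average, as required.

If $\min\{n,d\}$ is bounded, the hypotheses bound both $1/\rho$ and $\Lambda(n)$. Let $d$ of the $Kn$ records be independent uniform bits, each reported in its own coordinate. All datasets are stable. Flipping one bit changes the output law by at most $1/\sqrt2$ in total variation, by (P4) and Pinsker's inequality. Each coordinate of $KY$ therefore has mean squared error at least $c$, which completes the proof. \hfill$\square$

\end{document}
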